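# A Worst-Case $1/\sqrt T$ Barrier for Alternating Predictive CFR$^+$ under Every Asymmetry of Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Variants of Counterfactual Regret Minimization (CFR) built on Regret Matching$^+$ (RM$^+$) are leading solvers for two-player zero-sum imperfect-information games (IIGs). Asymmetric Predictive CFR$^+$ (APCFR$^+$) damps its prediction by a factor $1/(1+\alpha)$. With alternating updates, the choice $\alpha=1$ was recently shown to converge at rate $O(1/T)$ in every fixed matrix game. We prove that no choice of asymmetry improves on $1/\sqrt T$ in the worst case over IIGs. Our results assume exact arithmetic and nondecreasing averaging weights. (i) For every large $T$, there is one game, with $O(\log T)$ nodes and $O(\log T)$-bit entries, on which alternating APCFR$^+$ has exploitability $\Omega(1/\sqrt T)$ at iteration $T$. This holds even if $\alpha$ is chosen separately for every information set and iteration, with full knowledge of the game. The same game defeats alternating CFR with the norm-preserving learner IR-PRM$^+$. (ii) For every continuous, scale-invariant local learner that responds like RM$^+$ to three kinds of extreme histories, self-play on a fixed tree with at most 56 information sets can reproduce an arbitrary adversary, apart from three initial rounds. Here the payoffs depend on the learner and on $T$. This gives the same lower bound for the whole class, under simultaneous or alternating updates.

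## 1 Introduction

Imperfect-information extensive-form games (IIGs) model sequential interaction with hidden information. In the two-player zero-sum case, the usual way to approximate a Nash equilibrium (NE) is Counterfactual Regret Minimization (CFR) (Zinkevich et al. 2007), which runs one local learner at each information set (infoset).

CFR$^+$ (Tammelin 2014) and Predictive CFR$^+$ (PCFR$^+$) (Farina, Kroer, and Sandholm 2021) use learners derived from Regret Matching$^+$ (RM$^+$). These learners are scale-invariant: multiplying all values at an infoset by a positive constant does not change its strategies. Their standard guarantee is $O(1/\sqrt T)$. Methods with step sizes achieve $O(1/T)$, with a constant determined by the tree and the payoff range (Hoda et al. 2010; Farina, Kroer, and Sandholm 2019), but are often slower in practice.

Meng et al. (2026) introduced Asymmetric PCFR$^+$ (APCFR$^+$), which gives the prediction a smaller step size, $1/(1+\alpha^t_I)$, than the observed regret. They propose a rule for learning $\alpha^t_I$, name the $O(1/\sqrt T)$ guarantee as their main limitation, and ask for better rules. Nguyen et al. (2026) then proved that $\alpha=1$ with alternation converges at rate $O(1/T)$ in each matrix game. Can a good asymmetry, or a better predictor, give CFR$^+$ a faster worst-case guarantee in IIGs?

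We give two negative answers, both for nondecreasing averaging weights. Such weights include uniform, linear and quadratic averaging, and the last iterate.

First, self-play can be as hard as adversarial learning (Theorem 4.3). We define a class of *RM$^+$-like* learners by scale invariance, continuity, and their behavior on three kinds of extreme histories. For any such learner and any sign sequence beginning with three minus signs, we choose payoffs on a fixed tree so that one infoset observes that sequence. Its regret then appears as exploitability. This yields an $\Omega(1/\sqrt T)$ lower bound under either update order.

Second, alternating APCFR$^+$ is slow on a game with a short description, with no condition on how $\alpha^t_I$ is chosen (Theorem 4.4). The game has $O(\log T)$ nodes and is described by $O(\log^2T)$ bits. Hence no rule for $\alpha^t_I$ gives a bound $\mathrm{poly}(\text{input length})/T^{1/2+\eta}$ with $\eta>0$.

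Our games depend on $T$. The results therefore allow a faster asymptotic rate in each fixed game. For alternating APCFR$^+$, they force the constant in any such polynomially faster rate to be exponential in the number of nodes.

## 2 Related Work

Farina et al. (2023) show that exponentially growing adversarial losses make RM$^+$ and its predictive version oscillate. They also observe slow self-play numerically in a $3\times3$ game, and restore stability by keeping regret vectors away from zero. Their instability example is our starting point. We generate such losses inside a zero-sum game and convert the oscillation into exploitability. Hait et al. (2025) prove $\Omega(\sqrt T)$ alternating regret for predictive RM$^+$, also against an external adversary.

Chakrabarti, Grand-Clément, and Kroer (2024) suggest that invariance to step sizes explains the success of CFR$^+$. Zhang, Anagnostides, and Sandholm (2025) introduce the scale-invariant learner IR-PRM$^+$. They prove $O(1/T)$ convergence for its extragradient version in matrix games and in IIGs with a fully mixed NE. Sullins and Kash (2026) and Nguyen et al. (2026) obtain this rate in matrix games with the previous utility as the prediction, and the latter also treat half prediction. The constants of Zhang et al. and Nguyen et al. depend on the first nonzero regret vector. We know of no earlier self-play lower bound of order $1/\sqrt T$ that covers half prediction, learned asymmetry, or IR-PRM$^+$.

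Our proofs borrow several classical tools: random signs for regret lower bounds (Cesa-Bianchi and Lugosi 2006), the symbolic dynamics of the tent map, a shooting argument in the style of Ważewski, and repeated squaring to create doubly exponentially small probabilities in games (Etessami and Yannakakis 2010).

## 3 Preliminaries

**IIGs and exploitability.** Games are finite and zero-sum, with players $0$ and $1$, chance moves, perfect recall, and payoffs in $[-1,1]$. The exploitability of a profile $\sigma$ is
$$\mathrm{expl}(\sigma)=\tfrac12\sum_i\max_{\sigma_i'}\big(u_i(\sigma_i',\sigma_{-i})-u_i(\sigma)\big).$$
A weight vector $w$ is a probability vector on $\{1,\dots,T\}$. We write $\bar\sigma_w$ for the $w$-average of $\sigma^1,\dots,\sigma^T$ in sequence form, which is the usual reach-weighted average.

**CFR framework.** In our games, every infoset has two actions, $0$ and $1$. Let $p^t_I$ be the probability of action $1$ at $I$, with $p_I^1=1/2$. The *input* of $I$ at iteration $t$ is the difference of counterfactual values $\delta^t_I=v^t(I,1)-v^t(I,0)$. The instantaneous regret is
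$$r^t_I=\big(-p^t_I\delta^t_I,\ (1-p^t_I)\delta^t_I\big).$$
Under *simultaneous* updates, all values are computed at $\sigma^t$. Under *alternating* updates, those of player 1 are computed at $(\sigma_0^{t+1},\sigma_1^t)$. We drop the index $I$ when it is clear.

**APCFR$^+$ and its relatives.** Starting from $R^1=0$, consider
$$R^{t+1}=[R^t+\lambda_tr^t]^+,\qquad \hat R^{t+1}=[R^{t+1}+\beta^{t+1}\lambda_tr^t]^+,\tag{1}$$
with fixed $\lambda_t>0$ and $\beta^t\in[0,\bar\beta]$. The strategy is proportional to $\hat R^{t+1}$, and is uniform if that vector vanishes.

APCFR$^+$ has $\lambda_t=1$ and $\beta^t=1/(1+\alpha^t)$. The values $\alpha=0,1,2,\infty$ give PCFR$^+$ (with the previous regret as prediction), half prediction, SAPCFR$^+$, and CFR$^+$. The learned rule of Meng et al. is
$$\alpha^t=\min\left\{\sqrt{\frac{\sum_{s<t}\|r^s-r^{s-1}\|_2^2}{\sum_{s<t}\|R^{s+1}-R^s\|_2^2}},\ \alpha_{\max}\right\},\qquad r^0=0.\tag{2}$$
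After rescaling the regret vectors, (1) also covers their APDCFR$^+$, as well as DCFR$^+$ and PDCFR$^+$ (Xu et al. 2024).

**IR-PRM$^+$.** We use the previous local values as the prediction. While $R^t=0$, the learner plays uniformly and updates as RM$^+$. Otherwise it plays proportionally to $\hat R^t$, where
$$\hat R^t=[R^t+(0,\delta^{t-1})-\tau_t\mathbf 1]^+,\qquad R^{t+1}=[R^t+(0,\delta^t)-\chi_t\mathbf 1]^+.$$
Here $\tau_t$ is determined by $\|\hat R^t\|_2=\|R^t\|_2$, and $\chi_t=\tau_t+p^t(\delta^t-\delta^{t-1})$. Before truncation, the two vectors differ by $(\delta^t-\delta^{t-1})(-p^t,1-p^t)$, which is orthogonal to $\hat R^t$. As in Zhang et al. (2025), this gives, with $\delta^0=0$,
$$\|R^t\|_2^2\le\|R^{t+1}\|_2^2\le\|R^t\|_2^2+(\delta^t-\delta^{t-1})^2.\tag{3}$$

## 4 Methodology

We first isolate the properties that these learners share. We then state the two lower bounds and explain the mechanism behind each.

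### 4.1 RM$^+$-like Learners

A *learner* is a sequence of maps $p^{t+1}=\Phi_t(\delta^1,\dots,\delta^t)\in[0,1]$.

**Definition 4.1.** A learner is *RM$^+$-like* if, for every horizon, there is $C\ge1$ such that the following hold up to that horizon.

- **(P1) Invariance.** $\Phi_t$ is unchanged when all inputs are multiplied by a positive constant, and is continuous on $\{\delta^1<0\}$.
- **(P2) One-sided inputs.** If $\delta^1,\dots,\delta^t$ are all zero, then $p^{t+1}=1/2$. If they are nonpositive and not all zero, then $p^{t+1}=0$.
- **(P3) Small inputs.** If $\delta^1=-\nu<0$ and $\sum_{s=2}^t|\delta^s|\le\nu/C$, then
$$[\delta^t]^+/C\ \le\ \nu\,p^{t+1}\ \le\ C\sum_{s\le t}[\delta^s]^+.$$
- **(P4) A dominant input.** If $\delta^t\ne0$, then
$$\big|p^{t+1}-\mathbb 1\{\delta^t>0\}\big|\le C\sum_{s<t}|\delta^s|\,/\,|\delta^t|.$$

Once a sequence of $\pm1$ inputs contains both signs, (P2)–(P4) place no restriction on the response to it. On such sequences the learner may use any predictor.

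**Lemma 4.2** (proof in Appendix A).

1. Every run of (1) satisfies (P2)–(P4). For APCFR$^+$ with arbitrary $\alpha^t\in[0,\infty]$, one may take $C=16$.
2. If $\beta^t$ is a scale-invariant function of the earlier inputs and is continuous on $\{\delta^1<0\}$, then (1) is RM$^+$-like. This includes all predetermined schedules and rule (2).
3. IR-PRM$^+$ is RM$^+$-like with an absolute constant $C$.

### 4.2 A Lower Bound on a Fixed Tree

For $b\in\{\pm1\}^T$, let $q^t$ be the learner's strategy after the inputs $b_1,\dots,b_{t-1}$. Its weighted regret on $b$ is
$$\mathrm{Reg}_w(b)=\max_{\ell\in[0,1]}\sum_tw_tb_t(\ell-q^t).$$

**Theorem 4.3** (proof in Appendix C). *There are absolute constants $c_0,T_0>0$ and, for each of the two update orders, a game tree with fixed chance probabilities and at most 56 infosets, with the following property. Let all infosets use the same RM$^+$-like learner.*

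1. *For every $T\ge4$, every $b\in\{\pm1\}^T$ with $b_1=b_2=b_3=-1$, and every $\gamma\in(0,1)$, there are payoffs in $[-1,1]$ such that, for all $w$,*
$$\mathrm{expl}(\bar\sigma_w)\ge c_0\big(\mathrm{Reg}_w(b)-2\gamma\big).$$
2. *For every $T\ge T_0$ and every nondecreasing $w$, there are payoffs in $[-1,1]$ such that $\mathrm{expl}(\bar\sigma_w)\ge c_0/(8\sqrt T)$.*

With simultaneous updates and uniform averaging, the regret bounds of Meng et al. give a matching upper bound for APCFR$^+$. In that setting its worst-case rate is $\Theta(1/\sqrt T)$, for rule (2) and for every fixed $\alpha$.

**Why self-play can be adversarial.** By (P3), an infoset whose first input is $-\varepsilon$ multiplies a small positive input by about $1/\varepsilon$ and discards a negative one. A ring of such infosets carries a tiny signal that grows at every step. We wire the ring so that a ratio within this signal follows a tent-like map. One real payoff then encodes any sequence of signs.

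By (P4), an infoset that reads the growing signal switches almost completely to the indicated action, however weak the coupling is. The weak coupling keeps it from disturbing the ring. Its switches supply inputs of constant size to an opposing infoset $L$.

Finally, we place $L$ behind an action that always looks slightly unprofitable, because its value is computed with the current strategy at $L$. The owner never takes that action after the first iteration, although a best response would. Thus the regret at $L$ becomes exploitability.

### 4.3 A Lower Bound for Every Asymmetry

The payoffs in Theorem 4.3 store a sequence of length $T$ and depend on the learner. For alternating APCFR$^+$, we can remove both features, together with all regularity assumptions on $\alpha$.

**Theorem 4.4** (proof in Appendix D). *There are absolute constants $c_1,T_1>0$ such that, for every $T\ge T_1$, there is a game $G_T$ with $O(\log T)$ nodes, payoffs in $\{-1,0,1\}$, and rational chance probabilities of $O(\log T)$ bits, with the following property. For every choice of $\alpha^t_I\in[0,\infty]$ and every nondecreasing $w$, alternating APCFR$^+$ satisfies*
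$$\mathrm{expl}(\bar\sigma_w)\ge c_1/\sqrt T.$$
*The same bound holds on $G_T$ for alternating CFR with IR-PRM$^+$.*

Consequently, any guarantee $f(G)/T^{1/2+\eta}$ for one of these algorithms must have $f(G_T)\ge c_1T^\eta$. For fixed $\eta>0$, this is exponential in the number of nodes.

**Why damping does not help.** Here the ring only has to produce alternating signs. Against that sequence, $L$ leans toward the wrong action by $\Omega(1/\sqrt T)$ at every iteration, whatever the damping. This loss hides a bonus of the same order. The ring needs an exponentially small initial signal, which the dynamics compute by $O(\log T)$ squarings.

## 5 Conclusions

No asymmetry of step sizes gives alternating PCFR$^+$ a worst-case rate better than $1/\sqrt T$ in IIGs under nondecreasing averaging. The same barrier holds for every RM$^+$-like learner under either update order. A deterministic local learner with a faster uniform guarantee must therefore give up one of (P1)–(P4). The regret floors of Farina et al. (2023), for example, give up (P1) and (P4). It remains open whether fully mixed equilibria or random payoff perturbations restore a polynomial constant at rate $1/T$.

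## References

- Cesa-Bianchi, N.; and Lugosi, G. 2006. *Prediction, Learning, and Games.* Cambridge University Press.
- Chakrabarti, D.; Grand-Clément, J.; and Kroer, C. 2024. Extensive-form game solving via Blackwell approachability on treeplexes. *NeurIPS*.
- Etessami, K.; and Yannakakis, M. 2010. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.* 39(6).
- Farina, G.; Grand-Clément, J.; Kroer, C.; Lee, C.-W.; and Luo, H. 2023. Regret Matching$^+$: (In)stability and fast convergence in games. *NeurIPS*.
- Farina, G.; Kroer, C.; and Sandholm, T. 2019. Optimistic regret minimization for extensive-form games via dilated distance-generating functions. *NeurIPS*.
- Farina, G.; Kroer, C.; and Sandholm, T. 2021. Faster game solving via predictive Blackwell approachability. *AAAI*.
- Hait, S.; Li, P.; Luo, H.; and Zhang, M. 2025. Alternating regret for online convex optimization. *COLT*.
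- Hoda, S.; Gilpin, A.; Peña, J.; and Sandholm, T. 2010. Smoothing techniques for computing Nash equilibria of sequential games. *Math. Oper. Res.* 35(2).
- Meng, L.; Yang, T.; Zhang, Y.; Ge, Z.; and Gao, Y. 2026. Faster game solving via asymmetry of step sizes. *AAAI*. arXiv:2503.12770.
- Nguyen, A. D.; Anagnostides, I.; Zhang, B. H.; and Sandholm, T. 2026. On the convergence of alternating regret matching algorithms. arXiv:2611.02521.
- Sullins, M.; and Kash, I. A. 2026. IR-PRM$^+$ with previous-utility prediction: Constant regret and best-iterate convergence. arXiv:2610.19016.
- Tammelin, O. 2014. Solving large imperfect information games using CFR$^+$. arXiv:1407.5042.
- Xu, H.; Li, K.; Liu, B.; Fu, H.; Fu, Q.; Xing, J.; and Cheng, J. 2024. Minimizing weighted counterfactual regret with optimistic online mirror descent. *IJCAI*.
- Zhang, B. H.; Anagnostides, I.; and Sandholm, T. 2025. Scale-invariant regret matching and online learning with optimal convergence. arXiv:2510.04407.
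- Zinkevich, M.; Johanson, M.; Bowling, M.; and Piccione, C. 2007. Regret minimization in games with incomplete information. *NIPS*.

## A Proof of Lemma 4.2

**Update (1).** Using weights amounts to replacing $\delta^t$ by $\lambda_t\delta^t$. This changes $C$ by at most a factor $\max_t\lambda_t/\min_t\lambda_t$, so assume $\lambda_t=1$. Put $B=1+\bar\beta$ and $C=8B$. Coordinatewise,
$$[r^t]^+\le\hat R^{t+1}\le BR^{t+1}\le B\sum_{s\le t}[r^s]^+.\tag{4}$$

The first nonzero input arrives when $p=1/2$, so it makes $\hat R$ nonzero. If $\hat R^t\ne0$, then $\langle\hat R^t,r^t\rangle=0$ gives an action $a$ with $\hat R^t(a)>0$ and $r^t(a)\ge0$. By (4), $\hat R^{t+1}(a)\ge R^t(a)>0$. So $\hat R$ never vanishes again. Together with (4), this proves (P2). It also proves (P1) under the assumption in part 2.

For (P3), we have $\hat R^{t+1}(0)\ge\nu/2-B\nu/C\ge\nu/4$. By (4),
$$\nu p^{t+1}\le4B\sum_{s\le t}[\delta^s]^+\le\nu/2.$$
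The same bound gives $p^t\le1/2$, so $\hat R^{t+1}(1)\ge[\delta^t]^+/2$. Since $\|\hat R^{t+1}\|_1\le B\nu$, the lower bound follows.

For (P4), assume by symmetry that $\delta^t>0$, and let $S=\sum_{s<t}|\delta^s|$. We may assume $S<\delta^t/2$. We have $\hat R^{t+1}(0)\le[S-p^t\delta^t]^+$. If $p^t\ge1/2$, this is zero and $p^{t+1}=1$. Otherwise $\hat R^{t+1}(1)\ge\delta^t/2$, so $1-p^{t+1}\le2S/\delta^t$.

**IR-PRM$^+$.** By (3), the norm stays positive after the first nonzero input. Then $\tau_t$ is unique and continuous in the history, which gives (P1). By monotonicity, $\tau_t$ lies between $0$ and $\delta^{t-1}$. Hence $|\chi_t|\le2(|\delta^{t-1}|+|\delta^t|)$.

If the first nonzero input is $-\nu$, then $R$ becomes $(\nu/2,0)$. Further nonpositive inputs keep $\tau=\chi=p=0$, which proves (P2).

For (P3), take $\nu=1$ and let $S=\sum_{s=2}^t|\delta^s|$ be below a small absolute constant. Since $\tau_2=\chi_2=0$, from iteration 2 on the coordinates $R^s(0)$ and $\hat R^s(0)$ lie in $[1/4,3/4]$. Also $\rho_s=R^s(1)$ and $\hat\rho_s=\hat R^s(1)$ are $O(S)$. Equality of norms reads
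$$\tau_s\big(R^s(0)+\hat R^s(0)\big)=\hat\rho_s^2-\rho_s^2.$$
Therefore
$$|\tau_s|\le2(\rho_s+\hat\rho_s)|\delta^{s-1}|,\qquad \hat\rho_s\le\rho_s+[\delta^{s-1}]^+,\qquad \hat\rho_s\le p^s\le4\hat\rho_s.$$
We have $\rho_3=[\delta^2]^+$, and for $s\ge3$,
$$\rho_{s+1}\le\rho_s+[\delta^s]^++O\big(\rho_s+[\delta^{s-1}]^+\big)\big(|\delta^{s-1}|+|\delta^s|\big).$$
The last factors sum to at most $2S$, so $\rho_{t+1}=O(\sum_{s\le t}[\delta^s]^+)$. This gives the upper bound. If $\delta^t>0$, then $\tau_{t+1}\le\delta^t/2$, so $p^{t+1}\ge\hat\rho_{t+1}\ge\delta^t/2$.

For (P4), assume by symmetry that $\delta^t>0$, and now let $S=\sum_{s<t}|\delta^s|$. The update gives $R^{t+1}(0)=O(S)$. Since $\tau_{t+1}\ge0$, also $\hat R^{t+1}(0)=O(S)$. If this coordinate is zero, then $p^{t+1}=1$. Otherwise $\tau_{t+1}=O(S)$ and $\hat R^{t+1}(1)\ge\delta^t-O(S)$. In both cases $1-p^{t+1}=O(S/\delta^t)$. ∎

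## B Building Games from Payoff Formulas

Each infoset below is either a *root*, or a *child* that follows a specified action at a root of the same player. We use the name of an infoset also for its probability of action 1.

Let $\xi_I$ be the probability that the owner reaches $I$ from its root and chooses action 1 there. For a root, $\xi_I=I$. For a child of $J$, $\xi_I$ is $J\cdot I$ or $(1-J)\cdot I$.

A *payoff formula* $U$ is a linear combination of monomials $\xi\xi'$, where $\xi$ is a variable of player 0 or the constant 1, and $\xi'$ is a variable of player 1 or the constant 1. Player 0 gets $U$ and player 1 gets $-U$. When we say that a player *receives* a term, the opponent pays it. Let $\|U\|$ be the sum of the absolute coefficients.

**Realization.** Chance draws a monomial, choosing one with coefficient $c$ with some probability $\pi\ge|c|/\Lambda$. Each player learns only the root of her variable and moves there, and then at the child that follows, if any. A player whose factor is constant does not move. Neither sees the other's moves. Player 0 gets $c/(\Lambda\pi)$ if both factors are realized, and $0$ otherwise.

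This game has perfect recall and expected payoff $U/\Lambda$. Let $g_I$ be the derivative of the owner's payoff $\pm U$ with respect to $\xi_I$. Up to the factor $1/\Lambda$, which does not affect the strategies, the input of $I$ is
$$\delta_I=g_I+\sum_{I'\text{ after }(I,1)}p_{I'}g_{I'}-\sum_{I'\text{ after }(I,0)}p_{I'}g_{I'}.\tag{5}$$

The next lemma lets us prescribe the first inputs.

**Lemma B.1.** *Fix an update order, a formula $U$, and numbers $\delta_I^1\le0$. There is a formula $U'$, with one more root per player and $\|U'\|=O(1+\|U\|+\sum_I|\delta^1_I|)$, with the following property. In any run on $U'$ obeying (P2), each original infoset has first input $\delta_I^1$, and its later inputs are given by (5) for $U$.*

*Proof.* Add a root $X$ for player 0 and a root $Y$ for player 1. Set
$$U'=U+Y(F_0+M_1)+X(F_1-M_0)+cXY,$$
where $F_i$ is linear in the original variables of player $i$.

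By (5), the prescribed inputs determine the required first derivatives. Choose $F_0$ to produce those of player 0 against uniform play. Choose $F_1$ to produce those of player 1 against the strategy she first faces, with $X=1/2$. Under alternation, that strategy is determined by (P2).

Take $M_0=1+\|F_1\|$. Under simultaneous updates, take $c=0$. Under alternation, choose $c$ so that the first input of $X$ is zero. Finally, take $M_1=1+\|F_0\|+|c|$.

Every input of $Y$ is negative, so $Y^t=0$ for $t\ge2$. Under simultaneous updates the same holds for $X$. Under alternation, $X^2=1/2$, and $X^t=0$ for $t\ge3$. In both cases the new terms affect the original infosets only in the first iteration. ∎

**Lemma B.2.** *Suppose player 0 has a root $E$ whose only child $L$ follows action 1. If (P2) holds and $\delta^t_E<0$ for all $t\le T$, then*
$$\mathrm{expl}(\bar\sigma_w)\ge\frac1{4\Lambda}\max_{\ell\in[0,1]}V(\ell),\qquad V(\ell)=\sum_tw_t\big(\delta_E^t+(\ell-L^t)\delta^t_L\big).$$

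*Proof.* By (5), $V(\ell)=\sum_tw_t(g^t_E+\ell g^t_L)$. This is the payoff contributed by $(\xi_E,\xi_L)=(1,\ell)$ against the average strategy of player 1. Since $E^t=0$ for $t\ge2$, the average strategy of player 0 has $(\xi_E,\xi_L)=\frac{w_1}2(1,\frac12)$. It collects $\frac{w_1}2V(\frac12)$ from these variables. If $\max V\ge0$, deviating at $E$ and $L$ therefore gains at least $\max V/(2\Lambda)$. Otherwise the claim is trivial. ∎

**Ticks.** *State 0* is the profile after the first iteration. From then on, a *tick* is one update of both players under simultaneous updates, and one update of a single player under alternation. Tick $h$ computes inputs from state $h-1$ and produces state $h$. Under alternation, player 0 updates at odd ticks.

## C Proof of Theorem 4.3

Fix the learner, $T$, $b$ and $\gamma$. Let $H=2T$, and let $C$ be the learner's constant for horizon $H+1$. For small $\varepsilon>0$, put
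$$\theta=\frac1{8C^2},\qquad \mu=\varepsilon^{H+2},\qquad \mu_h=\mu\varepsilon^{-h},\qquad\kappa=\mu_{-1}.$$
In this appendix, asymptotic notation refers to $\varepsilon\to0$. It is uniform in the parameters $\omega$ introduced below.

### Construction

**Rings.** A ring has four layers, indexed modulo 4 and owned alternately by the two players. Layer $j$ consists of three childless roots $a_j^+,a_j^-,d_j$, each with first input $-\varepsilon$. Define
$$a_j=a_j^++a_j^-,\qquad m_j=\theta(a_j+d_j),\qquad z_j=a_j-2\theta^2m_j.$$
The owner of layer $j+1$ receives
$$m_jd_{j+1}+z_j(a^+_{j+1}-a^-_{j+1}).$$
The ring has a parameter $\omega\in[0,1]$. The owner of layer 1 also receives the seed term $\mu d_1+\theta^2\omega\mu(a_1^+-a_1^-)$.

**Outputs.** Player 1 has a root $J$ and player 0 has a root $K$, each with first input $-\kappa\mu$. Each output has its own rings. Under alternation it has one, whose layer 1 belongs to player 0. Under simultaneous updates it has two, with opposite owners of layer 1.

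Player 1 receives $\kappa J\sum z_j$, where the sum runs over the opponent's layers in the rings of $J$. Player 0 receives the corresponding term for $K$.

**Test.** The root $J$ has children $W_0$ and $W_1$, after actions 0 and 1, each with first input $-\kappa\mu$. Player 1 receives
$$\kappa\mu(2K-1)(\xi_{W_0}+\xi_{W_1}).$$
Player 0 has a root $E$ with first input $-\gamma$, and a child $L$ after action 1 with first input $-1$. She receives
$$\xi_L(2J-1)-E(\xi_{W_1}-\xi_{W_0}+\gamma).\tag{6}$$

With Lemma B.1, there are at most $48+6+2=56$ infosets, and all coefficients are bounded by an absolute constant. Let chance draw uniformly from all possible monomials. Then the tree and the chance probabilities are fixed, and $\Lambda$ can be an absolute constant.

### Step 1: the ring folds its signal

For $h\ge1$, let $m^h$ and $z^h$ be the signals of layer $h$ in state $h$. Put $m^0=\mu$ and $z^0=\theta^2\omega\mu$. When $m^h>0$, let $\zeta^h=z^h/(\theta^2m^h)$. Thus $\zeta^0=\omega$, and for $h\ge1$, in state $h$,
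$$\zeta^h+2=\theta^{-3}\frac{a_h}{a_h+d_h}.\tag{7}$$

**Lemma C.1.** *Let $\varepsilon$ be small and $1\le h\le H$. Suppose $|\zeta^i|\le1$ for all $i<h$. Whatever the values of $J$ and $K$:*

1. *$m^h=\Theta(\mu_h)$, and the probabilities in the other three layers are $O(\mu_{h-1})$ in state $h$.*
2. *If $|\zeta^{h-1}|=1$, then $\zeta^h>1$. If $|\zeta^{h-1}|\le\theta^2$, then $\zeta^h<-1$.*

*Proof.* We begin with a bound that needs no hypothesis on $\zeta$. All ring probabilities vanish in state 0. Inductively, ring inputs at tick $i\le H$ are $O(\mu_{i-1})=O(\varepsilon^3)$. So (P3) applies, and ring probabilities in state $i$ are $O(\mu_i)$.

We now use induction on $h$. We claim that at tick $h$:

- the inputs of $d_h$ and $a_h^\pm$ are $m^{h-1}$ and $\pm z^{h-1}$, up to $O(\mu_{h-2})$;
- all other ring inputs have positive part $O(\mu_{h-2})$.

For $h=1$, the only contributions are the seed and a coupling of size $O(\kappa)$, so the claim holds.

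For $h\ge2$, the seed, the coupling, and all layers other than $h-1$ contribute $O(\mu_{h-2})$. Layer $h-1$ affects only layers $h$ and $h-2$. Its contribution to each input of layer $h-2$ is at most $-\theta d_{h-1}+a_{h-1}$. By (7) and $\zeta^{h-1}\le1$, we have $a_{h-1}\le6\theta^3d_{h-1}\le\theta d_{h-1}$. That contribution is therefore nonpositive, which proves the claim.

Inputs at earlier ticks are $O(\mu_{h-2})$. By (P3), the other three layers are $O(\mu_{h-1})$ in state $h$. Layer $h$ does update at tick $h$, and up to errors $O(\mu_{h-2})$,
$$\frac{m^{h-1}}C\le\varepsilon d_h\le Cm^{h-1},\qquad\frac{|z^{h-1}|}C\le\varepsilon a_h\le C|z^{h-1}|.$$
This proves part 1 and shows that $a_h\le d_h$. Substituting in (7) gives
$$4|\zeta^{h-1}|-O(\varepsilon)\le\zeta^h+2\le\frac{|\zeta^{h-1}|}{8\theta^2}+O(\varepsilon),$$
which proves part 2. ∎

### Step 2: every sign sequence occurs

**Lemma C.2.** *Let $\varepsilon$ be small, and prescribe signs $s_1,\dots,s_H$ separately for each ring. There are parameters $\omega$ such that every ring satisfies $\theta^2<s_h\zeta^h<1$ for $1\le h<H$.*

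*Proof.* Let $\Omega$ be the cube of parameter vectors. Every original infoset has a fixed negative first input. By (P1), all states depend continuously on $\omega\in\Omega$.

For one ring, put $s_0=1$ and $u_h=s_h\zeta^h$. Say that the ring *exits at* $h\le H$ if $h$ is the first index with $u_h\notin[0,1]$. Its *side* is then $s_0\cdots s_h\,\mathrm{sign}(u_h)$. By Lemma C.1, all these quantities are defined up to the exit. Let $\Omega^+$ and $\Omega^-$ be the disjoint sets of parameters with each side.

We show that both sets are open in $\Omega$. Suppose the ring exits at $h$ for the parameter $\omega$. By Lemma C.1, $u_i\in(0,1)$ for $i\le h-2$. So a nearby parameter either exits at $h$ with the same side, or exits at $h-1$. The second case requires $u_{h-1}(\omega)\in\{0,1\}$.

- If $u_{h-1}(\omega)=1$, then $\zeta^h(\omega)>1$, and both sides equal $s_0\cdots s_{h-1}$.
- If $u_{h-1}(\omega)=0$, then $\zeta^h(\omega)<-1$, and both sides equal $-s_0\cdots s_{h-1}$.

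This proves openness. By Lemma C.1, the face on which this ring's parameter is $1$ lies in $\Omega^+$, and the opposite face lies in $\Omega^-$. The continuous function
$$\phi(\omega)=\mathrm{dist}(\omega,\Omega\setminus\Omega^+)-\mathrm{dist}(\omega,\Omega\setminus\Omega^-)$$
is thus positive on one face and negative on the other. It vanishes exactly when the ring does not exit.

The Poincaré–Miranda theorem states that $k$ continuous functions on $[0,1]^k$ have a common zero if the $j$-th is negative on $\{\omega_j=0\}$ and positive on $\{\omega_j=1\}$. So for some $\omega$, no ring exits. Part 2 of Lemma C.1 then gives the strict bounds for $h<H$. ∎

### Step 3: the test observes $b$

Fix $\omega$ from Lemma C.2, for signs specified below. We show by induction over the ticks of the first $T$ iterations that $E$ remains $0$. This holds in state 0 by (P2).

While $E=0$, we have $\xi_L=0$, so (6) contributes nothing to the inputs of player 1. Then $W_0$ and $W_1$ have identical inputs and a common probability $W$. Their terms in (5) cancel at $J$.

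Consider an output that updates at tick $h$. If $h=1$, its input is nonpositive and it stays at $0$. If $h\ge2$, exactly one of its rings has layer $h-1$ owned by the opponent. For that ring, the input is
$$\kappa\big(z^{h-1}+O(\mu_{h-2})\big),\qquad s_{h-1}z^{h-1}\ge\theta^4m^{h-1}=\Theta(\mu_{h-1}).$$
All its earlier inputs are $O(\kappa\mu_{h-2})$. By (P4), its new probability is $(1+s_{h-1})/2+O(\varepsilon)$.

In iteration $t\ge2$, the input of $L$ is $2J^t-1$. The input of $W_0$ and $W_1$ is $\kappa\mu(2K^t-1)$ under simultaneous updates, and $\kappa\mu(2K^{t+1}-1)$ under alternation. Each output value read in an iteration $t\ge4$ is produced at its own tick $h\ge2$. A value read in iteration 2 or 3 is either produced at such a tick or equals $0$.

Since $b_2=b_3=-1$, we can therefore prescribe the signs so that
$$\delta_L^t=b_t+O(\varepsilon),\qquad\delta_W^t=\kappa\mu\big(b_t+O(\varepsilon)\big).$$
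These identities also hold for $t=1$, by the choice of first inputs. By (P1), both $L^t$ and $W^t$ equal $q^t+o(1)$. From (5) and (6), for $t\ge2$,
$$\delta_E^t=(2J^t-1)(L^t-W^t)-\gamma=-\gamma+o(1)<0.$$
So $E$ remains $0$, which completes the induction.

In Lemma B.2 we now have $\max V=\mathrm{Reg}_w(b)-\gamma+o(1)$, uniformly in $w$. Part 1 follows with $c_0=1/(4\Lambda)$.

### Step 4: choosing $b$

Let $w$ be nondecreasing, so $w_1+w_2+w_3\le3/T$. Draw $b_4,\dots,b_T$ independently and uniformly. Since $q^t$ depends only on earlier signs, $\mathbb E\sum_tw_tb_tq^t\le0$.

For $S=\sum_{t\ge4}w_tb_t$, Khintchine's inequality gives
$$\mathbb E|S|\ge\Big(\tfrac13\sum_{t\ge4}w_t^2\Big)^{1/2}\ge\frac{1-3/T}{\sqrt{3T}}.$$
For $T$ above an absolute constant,
$$\mathbb E\,\mathrm{Reg}_w(b)\ge\tfrac12\mathbb E|S|-\frac3T\ge\frac1{4\sqrt T}.$$
Choose $b$ attaining this bound and apply part 1 with $\gamma=1/(16\sqrt T)$. ∎

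## D Proof of Theorem 4.4

Let $C$ be an absolute constant for which (P2)–(P4) hold along all runs of APCFR$^+$ and IR-PRM$^+$. Let $n$ be the least odd integer with $2^n\ge4T+3$. Put
$$N=n+7,\qquad\varepsilon=\frac1{MT},\qquad\gamma=\frac1{40\lceil\sqrt T\rceil},$$
where $M$ is a sufficiently large absolute integer. All implicit constants in this appendix are absolute.

### Construction

A *gate* is an infoset with first input $-\varepsilon$. In the indexed families below, odd indices belong to player 0 and even indices to player 1.

**Timer.** The roots $D_1,\dots,D_N$ have first input $0$. With $D_0=0$, the owner of $D_h$ receives $2^{-h}(D_{h-1}-\frac12)(D_h-\frac12)$.

**Squaring chain.** For $1\le k\le n$, the gate $P_k$ is a root, and the gate $Q_k$ is its child after action 1. With $\xi_{Q_0}=\varepsilon^5$, their owner receives $\xi_{Q_{k-1}}(P_k+\xi_{Q_k})$. Player 1 also has a root gate $Z$ and receives
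$$Z\big(\xi_{Q_n}+\varepsilon^2(D_{n+2}-\tfrac12)\big).$$

**Ring.** The gates $B_1$ and $B_3$ are roots. Player 1 has a root $J$ with first input $0$. It is followed by the gate $B_2$ after action 1 and the gate $B_4$ after action 0. Player 0 receives
$$ZB_1+(B_1-B_3)(\xi_{B_4}-\xi_{B_2}).$$

**Test.** Player 0 has a root $E$ with first input $-\gamma$, and a child $L$ after action 1 with first input $0$. She receives
$$(\xi_L-E/2)(2J-1)+\gamma E(1-4D_N).$$
By (5), from iteration 2 on,
$$\delta_L=2J-1,\qquad\delta_E=(L-\tfrac12)\delta_L+\gamma(1-4D_N).\tag{8}$$
These identities also agree with the first inputs.

Steps 1–4 form one induction over the ticks of the first $T$ iterations. The invariant is that $E=0$ and every gate has probability at most $\varepsilon^3$. It holds in state 0. Under it, the test does not affect player 1, and every gate input after the first has absolute value at most $\varepsilon^2$. Hence (P3) applies to all gates.

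### Step 1: the timer

We claim that $D_h=1/2$ before state $h$, and $D_h=0$ from state $h$ on. Before tick $h$, its inputs are zero. From tick $h$ on, they are at most $-2^{-h-1}+2^{-h-2}<0$. The only other contribution is $-\varepsilon^2Z$ at $D_{n+2}$. It is nonpositive, and by Step 2 it vanishes before tick $n+2$. The claim follows from (P2).

### Step 2: the seed

The contribution of the next stage to $P_k$ and $Q_k$ is nonpositive. So their inputs are at most $2\xi_{Q_{k-1}}$. By induction on $k$, both gates are $0$ before state $k$. At tick $k$ both have input $\xi_{Q_{k-1}}>0$, so $\xi_{Q_k}>0$ in state $k$ by (P3).

Let $\bar\xi_k$ be the largest value of $\xi_{Q_k}$ in the states so far. By (P3),
$$P_k,\ Q_k\le2CT\bar\xi_{k-1}/\varepsilon\le\bar\xi_{k-1}/\varepsilon^2.$$
It follows that $\bar\xi_k\le\varepsilon^{4+2^k}$ and $P_k,Q_k\le\varepsilon^3$.

The input of $Z$ is $\xi_{Q_n}+\varepsilon^2(D_{n+2}-\frac12)-B_1$. It is zero before tick $n+1$, positive at that tick, and negative at all later updates. Let $\mu_0$ be the value of $Z$ in state $n+1$. By (P3), $\mu_0>0$, and in every state
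$$Z\le\min\{C^2\mu_0,\ \varepsilon^{2^n}\}.$$
Through state $n+1$, all $B_j$ are $0$ and $J=1/2$.

### Step 3: the ring makes $J$ alternate

Call tick $n+1+k$ *step* $k$, and read the indices of $B$ modulo 4. Let $\mu_k$ be the value of $B_k$ after step $k$. We prove that after each step $k\ge1$:

- **(a)** $\mu_{k-1}/(4C\varepsilon)\le\mu_k\le4C\mu_{k-1}/\varepsilon$;
- **(b)** $B_{k+2}\le\mu_k/8$;
- **(c)** for even $k$, the action of $J$ that leads to $B_k$ has probability $1/2$ if $k=2$, and at least $1-\varepsilon$ if $k\ge4$.

The inputs are
$$\delta_{B_1}=Z+\xi_{B_4}-\xi_{B_2},\qquad\delta_{B_3}=\xi_{B_2}-\xi_{B_4},$$
$$\delta_{B_2}=-\delta_{B_4}=B_1-B_3,\qquad\delta_J=(B_2+B_4)(B_1-B_3).$$

At step 1, $B_1$ has input $\mu_0$ and $B_3$ has input $0$. At step $k\ge2$, the induction hypothesis gives $\xi_{B_{k-1}}\in[\mu_{k-1}/2,\mu_{k-1}]$ and $\xi_{B_{k+1}}\le\mu_{k-1}/8$. For $k\ge3$ it also gives $Z\le\mu_{k-1}/8$. So at every step $k$, the input of $B_k$ lies in $[\mu_{k-1}/4,\,2\mu_{k-1}]$, and the input of $B_{k+2}$ is nonpositive.

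The earlier $\mu_j$ at least double at each step. The positive inputs of $B_k$ therefore sum to at most $4\mu_{k-1}$, and (P3) gives (a).

For $k\le2$, we have $B_{k+2}=0$. For $k\ge3$, its last positive input came at step $k-2$, so
$$B_{k+2}\le4C\mu_{k-3}/\varepsilon\le16C^2\mu_{k-2}\le\mu_k/8.$$
This proves (b).

The input of $J$ is zero at step 2. At an even step $k\ge4$, it favors the action leading to $B_k$ and has size $\Theta(\mu_{k-2}\mu_{k-1})$. By (a), the sum of all earlier absolute inputs of $J$ is $O(\varepsilon^4)$ times this size. Now (P4) gives (c). After step 4, (P2) gives $J=0$ exactly.

Finally, $\mu_k\le\varepsilon^{2^n-2k}\le\varepsilon^3$ for $k\le2T$, so the invariant for gates is preserved.

### Step 4: $L$ always leans the wrong way

The nonzero inputs of $L$ start at tick $n+6$. Call them $e_1,e_2,\dots$. By Step 3,
$$e_1=-1,\qquad|e_j|\le1,\qquad|e_j-(-1)^j|\le2\varepsilon.$$
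After input $e_j$, let $\Delta_j=R(1)-R(0)$, $\Sigma_j=R(1)+R(0)$, and $v_j=2L-1$. We claim that
$$(-1)^jv_j\ge\frac1{18\sqrt T}.\tag{9}$$

After $e_1$, both learners have $R=(\frac12,0)$ and $v_1=-1$. As long as no further truncation of $R$ occurs, $\Delta_j=\Delta_{j-1}+e_j$. Since $2\varepsilon T\le1/4$, this gives $(-1)^j\Delta_j\in[\frac14,\frac34]$.

*APCFR$^+$.* Let $j\ge2$. By induction, $v_{j-1}$ and $e_j$ have opposite signs. So before truncation, $\Sigma_j=\Sigma_{j-1}+|v_{j-1}e_j|\ge1$. This exceeds $|\Delta_j|$, so no truncation occurs.

Before truncation, the coordinates of $\hat R$ have difference $\Delta_j+\beta e_j$ with $\beta\in[0,1]$. This has sign $(-1)^j$ and absolute value in $[\frac14,2]$. Their sum lies in $[\Sigma_j,2\Sigma_j]$. Hence
$$\frac1{8\Sigma_j}\le(-1)^jv_j\le\frac2{\Sigma_j}.$$
These bounds also hold for $j=1$. The upper bound gives $\Sigma_{j+1}^2\le\Sigma_j^2+5$. Thus $\Sigma_j\le\sqrt{5T}$, and (9) follows.

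*IR-PRM$^+$.* After $e_2$, we have $R=(\frac12,e_2)$, so $\|R\|_2\ge1$ from then on by (3). A vector whose coordinates differ by at most $\frac34$, and whose positive part has norm at least 1, has no negative coordinate. So again $R$ is not truncated.

Before truncation, the coordinates of $\hat R$ have difference $\Delta_j+e_j$. This has sign $(-1)^j$ and absolute value at least $\frac14$. By (3), $\|\hat R\|_1\le\sqrt{8T}$, and (9) follows.

We can now close the induction. Through tick $n+6$, the input (8) is computed with $L=D_N=\frac12$, so $\delta_E=-\gamma$. At all later updates, (9) gives
$$\delta_E\le-\frac{1-2\varepsilon}{36\sqrt T}+\gamma<0.$$
Hence $E$ remains $0$.

### Step 5: exploitability and size

By (8), the function in Lemma B.2 satisfies
$$V(\tfrac12)=\gamma\sum_tw_t(1-4D_N^t).$$
The factor $1-4D^t_N$ is $-1$ for $t\le N/2+1$ and $+1$ afterwards. Nondecreasing weights give these early iterations total weight at most $(N/2+1)/T$, which is at most $1/4$ for large $T$. Thus $V(\frac12)\ge\gamma/2$.

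Divide all terms other than the test, and all first inputs other than those of $E$ and $L$, by $n$. This only rescales the inputs outside the test, so the analysis is unchanged. Lemma B.1 now gives a formula $U'$ with $\|U'\|=O(1)$. It has $O(\log T)$ monomials, and its coefficients have a common denominator polynomial in $T$.

Realize $U'$ with $\Lambda=\|U'\|$ and $\pi=|c|/\Lambda$. The resulting game has $O(\log T)$ nodes, payoffs in $\{-1,0,1\}$, and chance probabilities of $O(\log T)$ bits. It does not depend on $\alpha$ or $w$. By Lemma B.2,
$$\mathrm{expl}(\bar\sigma_w)\ge\frac{\gamma}{8\Lambda}\ge\frac{c_1}{\sqrt T}.\qquad∎$$

## E Limitations

Both constructions use exact arithmetic, the standard uniform initialization, and probabilities that are exponentially small in $T$. They restrict what can be proved about these algorithms, and do not predict floating-point performance on benchmarks. Theorem 4.4 is proved only for alternating updates. Learners that retain negative regrets, such as those of vanilla CFR and DCFR, can violate (P3) and are not covered. Neither are extragradient methods or predictions computed from other infosets.
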